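# Deterministic On-Line Permutation Routing in $O(d/g)$ Slots on POPS Networks with Large Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Partitioned Optical Passive Stars (POPS) network with $g$ groups of $d\ge g$ processors can route any permutation of its $n=dg$ processors deterministically and on-line in $(5/2+\varepsilon)\,d/g+(\log n)^{O(1)}$ slots, for every fixed $\varepsilon>0$. The previous deterministic bound was $O((d/g)\log g)$. The algorithm uses headers of $O(\varepsilon^{-1}\log n)$ bits, allows control messages to conflict, and relies on fixed tables whose existence is proved probabilistically. The off-line constant 2 cannot be attained: as $g$ and $d/g$ grow, every deterministic on-line algorithm with indivisible packets needs $(2+\frac1{24}-o(1))\,d/g$ slots.

## 1. Introduction

A $\mathrm{POPS}(d,g)$ network has $n=dg$ processors, divided into $g$ groups of size $d$. We put $\mathbb N_m=\{0,\dots,m-1\}$ and write $(a,i)$ for processor $i\in\mathbb N_d$ of group $a\in\mathbb N_g$. For every ordered pair of groups there is an optical coupler $c(b,a)$, on which group $a$ can send and to which group $b$ can listen.

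Time is divided into *slots*. In one slot each processor computes locally, sends one message on any subset of its outgoing couplers, and listens to one incoming coupler. A message consists of a header and at most one packet, and packets are indivisible. If a coupler has exactly one sender, all its listeners receive the message. If it has several senders, there is a *conflict* and nothing is delivered. Only slots are counted.

The network can move $g^2$ packets per slot, so moving all $n$ packets takes at least $d/g$ slots. Mei and Rizzi [1] proved that $2\lceil d/g\rceil$ slots suffice for every permutation known in advance. Their schedule comes from an edge coloring of a graph that describes the whole permutation. When each processor knows only its own destination, nobody has this graph. The known deterministic algorithms then resort to sorting and lose a logarithmic factor in throughput.

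In this paper we remove that factor once $d/g$ exceeds a fixed power of $\log n$. In this range, deterministic on-line routing comes within a factor $5/4+\varepsilon$ of the off-line bound. We also show that a factor bounded away from 1 is unavoidable.

## 2. Definition of the Problem and Related Work

In the *on-line permutation routing problem*, every processor holds one packet and knows its destination. The destinations form a permutation $\pi$ that is otherwise unknown. A deterministic algorithm must deliver all packets within its time bound for every $\pi$. We assume $d\ge g$ throughout.

Datta and Soundaralakshmi [3] solved the problem by sorting. Mei and Rizzi [2] improved their bound to $O((d/g)\log g)$ slots, which is the best published deterministic bound known to us. With randomization, Rajasekaran and Davila [4] obtained $O(d/g+\log g)$ slots. Mei and Rizzi [2] obtained about $19.6\lceil d/g\rceil+o(d/g)+O(\log\log g)$ slots with high probability.

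Two results from other models are close. If $d\ge g^{1+\delta}$ for a fixed $\delta>0$, recursive columnsort [5] combined with [1] gives $O(d/g)$ slots, with a constant that grows as $\delta$ decreases. Lenzen [6] routes deterministically in a constant number of rounds on the congested clique. There, however, a node sees all of its packets, whereas a POPS processor hears only $O(d/g)$ messages in the time available.

We prove that $(5/2+\varepsilon)\,d/g+(\log n)^{O(1)}$ slots suffice with $O(\varepsilon^{-1}\log n)$-bit headers (Theorem 2). For $d/g$ above a fixed power of $\log n$, this is optimal up to a constant factor and also improves the randomized bound of [2]. The exponent of the additive term is very large, and we claim no improvement for $d=\Theta(g)$. Theorem 3 gives the lower bound.

Our main tool adapts the chains that Hellman [7] introduced for inverting functions. Fiat and Naor [8] gave a rigorous version for arbitrary functions, and changing the map at every step is due to Oechslin [9]. Those works assume a preprocessing stage that sees the entire function. Here the network must build the chains itself, deterministically, with very little communication. We also use batch codes [10], in a construction of the kind studied in [11], and random Cayley graphs [12].

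## 3. Routing Permutations On-Line in the POPS Network

As in [1], we want to choose an intermediate group for each packet so that the couplers are evenly loaded on both hops. Hashing the destinations is a natural attempt, but every fixed hash function fails on some permutation. Even with a good function, the packets that choose the same coupler must learn about one another in order to take turns.

We use the fact that the network has $d/g$ listeners per coupler, so listening is much cheaper than sending. The destinations of a group are broadcast to that group a constant number of times. During these broadcasts the processors follow many pseudorandom chains through the destinations. A small set of nonmerging chains is selected, and it serves as an index for finding packets by hash value. Packets with equal hash values can then be scheduled in bulk.

Put $\lambda=\lceil\log_2 n\rceil$ and $k=\lfloor d/g\rfloor$, and let
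$$L=\lambda^{12},\qquad R=\lambda^{26},\qquad \ell=\lambda^{100},\qquad V=\lambda^{127}.$$
Until Theorem 2 we assume that $n$ is sufficiently large and $k\ge\lambda^{1600}$. The exponents are not optimized.

A *record* is a string of $O(\lambda)$ bits, and a *parcel* is a set of at most $\ell$ records. A header holds $P$ records, where $P$ is a constant chosen at the end. An operation is *cheap* if it takes $O(k/P)$ slots for large $n$, with an absolute implied constant. In particular, $o(k)$ slots are cheap.

We use McDiarmid's inequality [13]. If a function of $m$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(mc^2))$.

### 3.1 Permutation Routing: Moving and Reading Records

The $g$ processors $(b,a)$, $b\in\mathbb N_g$, are the *servers of group $a$*. Any processor of group $a$ can send to server $(b,a)$ on $c(b,a)$, and can hear it on $c(a,b)$. All groups can use their servers simultaneously. The $g^2$ servers together form a $\mathrm{POPS}(g,g)$ network.

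We rely on two known results.

**Fact 1** ([1]). *Consider a partial permutation on $\mathrm{POPS}(g,g)$, and the bipartite multigraph joining the source group and destination group of each packet. This multigraph has a proper edge coloring with $g$ colors. Using the colors as intermediate groups routes the packets in two slots.*

**Fact 2** ([14]). *A bipartite multigraph with $M$ edges and maximum degree $\Delta$ can be properly edge-colored with at most $2\Delta$ colors in $O(\log^3M)$ steps, on an exclusive-read exclusive-write PRAM with $O(M)$ processors and cells.*

**Lemma 1.** *The following operations are cheap.*

*(a) Simulating $O(\lambda^3)$ steps of such a PRAM with $O(n/\lambda^6)$ processors and cells, spread evenly over the servers. A cell may hold a record and a packet.*

*(b) Exchanging parcels among the servers, if every server sends and receives $O(k/\ell)$ parcels. Only the senders need to know the addresses.*

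*Proof.* (a) A PRAM step reduces to a constant number of sorts of the memory requests and cells. Batcher's network [15] sorts in $O(\lambda^2)$ fixed communication patterns. In each pattern a server exchanges $O(k/\lambda^6)$ cells. By König's theorem the pattern splits into that many partial permutations, which are routed by Fact 1. The total is $O(k/\lambda)$ slots.

(b) There are $O(n/\ell)$ parcels, so their addresses fit in the PRAM. Use Fact 2 to split the exchange into $O(k/\ell)$ partial permutations. Use it again to color the multigraph of each with $2g$ colors. By Fact 1, each partial permutation then takes $4\lceil\ell/P\rceil$ slots. ∎

From now on, "the PRAM" means the machine in (a). Its input and output records may be spread unevenly, with up to $O(k)$ at a server. Indeed, we can pad each server's share to whole parcels, number the parcels by prefix sums, and move them by (b).

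Fix a prime $q$ with $\lambda^{500}\le q\le2\lambda^{500}$.

**Lemma 2.** *Suppose an array of $M$ records is spread evenly over the servers of a group. In $O(M/(gP)+q^3)$ slots, every processor of the group can read any $q$ entries of its choice.*

*Proof.* Pack the records into words of $P$ records. A *row* consists of one word at each server. Divide the rows into sets of $q^3$, padding the last set, and index each set by $\mathbb F_q^3$.

For each set, the servers broadcast every row. They also broadcast the bitwise sum of the rows on each line with direction $(1,t,t^2)$, $t\in\mathbb F_q$. This takes $2q^3$ slots.

A processor can recover a word of row $x$ from any such line through $x$. It listens to the appropriate server during the other rows of the line and during their sum. It remains to choose a line for each request so that the required slots are disjoint.

Choose the lines greedily. Any three of the $q$ directions are linearly independent. Hence an earlier line that misses $x$ meets at most one available line through $x$. An earlier line through $x$ meets the other available lines only at $x$, whose slot is not needed. So each earlier request excludes at most one direction, and all $q$ requests can be served. ∎

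### 3.2 Permutation Routing: Bringing Equal Labels Together

A *labelling* is a rule, fixed in advance, that gives each record $x$ labels $f_1(x),\dots,f_R(x)$ of $O(\lambda)$ bits. A set of records is *admissible* if, for at least one $r$, at most $d/(16L)$ of its records have an $f_r$-label shared by more than $2\ell$ records. The processors need not know this $r$.

The labels that can occur in a group are partitioned into $O(d/\ell)$ *boxes*, each with at most $\lambda^{127}$ labels. The boxes are known to the group and its servers.

**Theorem 1.** *Suppose every group has an admissible set of records, with $O(k)$ at each of its servers. There is a cheap deterministic operation that assigns to each record one of its labels and repacks the records into parcels, so that:*

*(i) the assigned labels in a parcel belong to one box, and a box receiving $u$ records produces at most $u/\ell+2$ parcels;*

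*(ii) after disregarding at most $d/\lambda^6$ records of a group, no label is assigned to more than $RVL$ of its records.*

*The resulting parcels are spread evenly over the servers of the group.*

*Proof.* View the records of a group as an array of fixed length $N=\Theta(d)$, where $N\ge d$ is a multiple of $gL$. Fill unused entries with blanks, each having a private label that lies in no box. There are $2^{O(\lambda N)}$ possible arrays. Divide the array into $L$ *layers* of $m=N/L$ entries, each spread evenly over the servers.

*Chains.* A *thread* is a pair $\theta=(r,v)$ with $1\le r\le R$ and $1\le v\le V$. For each thread and each $i<L$, fix a map $\Phi_{\theta,i}$ from labels to entries of layer $i+1$.

Every entry $x_1$ of the first layer starts a *chain* of thread $\theta$, defined by
$$x_{i+1}=\Phi_{\theta,i}(f_r(x_i)).$$
The *name* of the chain consists of $\theta$ and the position of $x_1$. Its *end* is $(\theta,f_r(x_L))$. The essential property is the following.

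$(*)$ Two chains of one thread that visit equal labels in the same layer have the same end.

Put $s=\lceil N/\lambda^3\rceil$, and fix a map $\Psi$ from ends to $\mathbb N_s$. We claim that the maps can be chosen so that:

- **(A)** For every admissible array, the ends of the chains take at least $s/2$ values under $\Psi$.
- **(B)** For every array, any $\lceil s/2\rceil$ chains with distinct ends together visit all but at most $N/\lambda^7$ entries.

Choose all values of all the maps independently and uniformly.

*Proof of (A).* Fix an admissible array and an index $r$ witnessing admissibility. Call an entry *heavy* if its $f_r$-label occurs more than $2\ell$ times, and *light* otherwise. There are at most $m/16$ heavy entries in the whole array. The first layer therefore contains $W=\lfloor m/(32\ell L)\rfloor$ light entries with distinct labels.

In each of the $V$ threads with index $r$, follow the chains from these entries one after another. Abandon a chain when it reaches a heavy entry, or a label already visited in that layer by an earlier chain of its thread. Until a chain is abandoned, each of its moves uses an unexposed value of $\Phi$. Conditioned on the earlier chains, it is thus abandoned with probability at most
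$$\frac1{16}+L\cdot\frac{2\ell W}{m}\le\frac18 .$$
The probability that at least half of the $VW$ chains are abandoned is at most $2^{VW}8^{-VW/2}=2^{-VW/2}$.

Otherwise there are at least $VW/2$ distinct ends. The probability that $\Psi$ maps them to fewer than $s/2$ values is at most $2^s2^{-VW/2}$. Since $VW\ge\lambda^3N/64$, a union bound over all arrays shows that (A) fails with probability $o(1)$.

*Proof of (B).* Fix an array, a set $X$ of more than $N/\lambda^7$ entries, and $\lceil s/2\rceil$ names. Let $u_i$ be the fraction of layer $i$ that belongs to $X$. Then $\sum_{i\ge2}u_i\ge\lambda^5-1$.

Expose the named chains in turn, stopping if a label repeats within a thread and layer. By $(*)$, we never stop if their ends are distinct. Every move before stopping is a fresh uniform choice. Hence the probability that the chains have distinct ends and avoid $X$ is at most
$$\prod_{i\ge2}(1-u_i)^{s/2}\le e^{-\lambda^2N/3}.$$
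There are $2^{O(\lambda N)}$ choices of the array, of $X$, and of the names. So (B) also fails with probability $o(1)$. We fix maps satisfying (A) and (B).

*Selecting chains.* A *pass* applies Lemma 2 to the layers in order. A pass is cheap, and it lets each processor follow $q$ chains. Distribute all $RVm$ chains evenly among the processors and compute their ends in one pass.

For each $j\in\mathbb N_s$, we select the chain of largest name among those whose ends have $\Psi$-value $j$, if there is one. Write the names as strings of equal length $O(\lambda)$ beginning with 1, and determine the largest name bit by bit. In each round, a chain *marks* its value $j$ if its name agrees with the bits already found for $j$ and its next bit is 1.

Give each $j$ its own coupler and slot in the round, so that the round takes $\lceil s/g\rceil$ slots. Processor 0 of the group sends "clear" on the couplers that it does not wish to mark. Every other processor sends a dummy message on the couplers that it does wish to mark. A server hears "clear" exactly when nobody marks the corresponding value. The processors then read the new bits by Lemma 2.

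All rounds together take $O(\lambda(s/g+q^3))=o(k)$ slots. Afterwards the servers hold a table of the selected names, indexed by $\mathbb N_s$.

Call a record *$r$-covered* if a selected chain of a thread with index $r$ visits it. By (A) and (B), all but at most $N/\lambda^7\le d/\lambda^6$ records are covered for some $r$. By $(*)$, at most $VL$ of the $r$-covered records have any given $f_r$-label.

Assign to a covered record $x$ the label $f_r(x)$, for the least $r$ such that $x$ is $r$-covered. Assign $f_1(x)$ to an uncovered record. This gives (ii).

*Finding records by label.* Given a label $y$, a processor can find all pairs $(x,r)$ such that $x$ is $r$-covered and $f_r(x)=y$. For every thread $\theta=(r,v)$ and every layer $i$, it proceeds as follows.

1. It computes the end that a chain of $\theta$ would have if it visited label $y$ in layer $i$.
2. It reads the selected name stored at the $\Psi$-value of that end.
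3. If the name belongs to $\theta$, it follows that chain from its start to layer $i$. It keeps the record found there if its $f_r$-label is $y$.

Every record kept is $r$-covered, and $(*)$ shows that none is missed. This takes two passes and one reading of the table, with $RVL=\lambda^{165}$ simultaneous walks.

Now give each box to one processor. It performs this search for all labels of the box, finding at most $\lambda^{292}$ records. It then searches for the $R$ labels of each record found, and so determines which of these records are assigned to its box. At most $\lambda^{292}\lambda^{26}\lambda^{165}\le q$ walks are needed at once.

*Repacking.* The numbers of covered records in the boxes are reported to the PRAM. It allocates $\lceil u/\ell\rceil$ processors of the group to a box with $u$ covered records. Each of these processors repeats the search and keeps one parcel of the result. They send their $O(d/\ell)$ parcels to the servers, $g$ at a time, which is cheap.

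To find the uncovered records, $O(d/\ell)$ processors each read $\ell$ entries, search for their labels, and return the uncovered records to the servers. The PRAM sorts these records by group and box and packs them separately. Each box has at most two incomplete parcels, which gives (i). Only a constant number of passes was used. ∎

We call this operation *regrouping*. If we take $f_1=\dots=f_R$ and all records have distinct labels, admissibility is automatic.

### 3.3 Permutation Routing: Computing a Schedule

Consider a partial permutation with one record per packet. The record contains the source and the destination, and possibly other fields. Initially the records are at the servers of their source groups, $O(k)$ at each server.

**Proposition 1.** *The following three stages are cheap.*

*Stage I gives each record a provisional color in $\mathbb N_g$, and forms $O(n/\ell)$ parcels, each with a single source group and color. For every destination group, each color occurs at most $\lambda^{66}k$ times. The same holds for every source group, after disregarding at most $d/\lambda^6$ of its records.*

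*Stage II turns these parcels into $O(n/\ell)$ parcels, each with a single destination group and color.*

*Stage III delivers each record to its destination processor.*

*Proof.* Divide each group into *blocks* of $g\ell$ processors, the last one possibly smaller. For maps $h_1,\dots,h_R$ from processors to $\mathbb N_g$, put
$$f_r(x)=\bigl(\text{block of the source of }x,\ h_r(\text{destination of }x)\bigr).$$
We choose the maps at random and verify two properties.

First, with probability $1-o(1)$, the records of a source group are admissible for every partial permutation. Fix the records and $r$, and let $Z=\sum_y(\mathrm{load}(y)-\ell)^+$, where $\mathrm{load}(y)$ counts the records with $f_r$-label $y$. There are at most $2d/\ell$ labels, and each load has mean and variance at most $\ell$. Hence
$$\mathbb EZ\le 2d/\sqrt\ell\le d/(64L).$$
At most $2Z$ records have a label of load greater than $2\ell$. By McDiarmid's inequality, $r$ fails to witness admissibility with probability at most $\exp(-d/(2048L^2))$. All $R=\lambda^2L^2$ indices fail with probability at most $\exp(-\lambda^2d/2048)$. This allows a union bound over the at most $(n+1)^d$ choices of destinations.

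Second, say that a processor $j$ *admits* color $b$ if $h_r(j)=b$ for some $r$. By the Chernoff bound, with probability $1-o(1)$, no group has more than $2Rk$ processors admitting the same color. Fix maps with both properties.

*Stage I.* Regroup with this labelling, taking each label as a box. The provisional color is the second coordinate of the assigned label. The bound for destination groups follows from $2R\le\lambda^{66}$. The bound for source groups follows from Theorem 1(ii), since $\lceil d/(g\ell)\rceil RVL\le\lambda^{66}k$.

*Stage II.* Let $p$ be the number of parcels. The PRAM divides each color class into chunks of at most $\lceil p/g\rceil$ parcels, using at most $2g$ chunks in all. Move at most two chunks to the servers of each group, and process them in turn.

Regroup a chunk of color $b$ with destinations as labels. To form the boxes, split the processors of each group that admit $b$ into $\lceil k/\ell\rceil$ sets of size at most $2R\ell$.

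*Stage III.* By Theorem 1(i), at most $d/\ell+4g\lceil k/\ell\rceil=O(d/\ell)$ parcels have a given destination group. Move them to the servers of that group. Regroup again with destinations as labels, using boxes of at most $\ell$ processors whose numbers are congruent modulo $g$.

Move the parcels of each box to the server indexed by that residue. Every record is now at a server determined by its destination. The servers broadcast their records in a fixed order, $P$ at a time, and each processor listens for its own. ∎

Next we turn the provisional colors into an almost perfectly balanced schedule. Fix a constant $0<\eta<1/4$, and put
$$e=\lceil\eta k\rceil,\qquad \sigma=\lfloor k/2\rfloor.$$
An *itinerary* $(b,t;b',t')$ tells a packet to enter group $b$ in slot $t$ of one phase, and to leave group $b'$ for its destination in slot $t'$ of a later phase. Usually $b=b'$.

**Proposition 2.** *Suppose at most $(\sigma+2)g$ packets start in any group, and let $n_z$ packets have destination group $z$. It is cheap to give every packet an itinerary, known to its source and its destination, with the following properties.*

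*(i) Packets from one source group have distinct pairs $(b,t)$, with $1\le t\le\sigma+e$.*

*(ii) Packets for group $z$ have distinct pairs $(b',t')$, with $1\le t'\le\lfloor n_z/g\rfloor+e$.*

*(iii) Every packet is marked either regular or exceptional. Regular packets have $b=b'$ and $t\le\sigma$. Each group occurs as $b$ or $b'$ for $O(d/(\eta\lambda^6))$ exceptional packets.*

*Proof.* Put $Q=\lambda^{80}$. As in [12], choose $w_1,\dots,w_Q\in\mathbb Z_g$ such that
$$\Bigl|\frac1Q\sum_{u=1}^Q\omega^{w_u}\Bigr|\le\lambda^{-39}$$
for every $g$-th root of unity $\omega\ne1$. By Hoeffding's inequality, a random choice fails with probability at most $4g\exp(-\lambda^2/4)<1$.

Let $v\in[0,\lambda^{66}k]^g$ have sum at most $d$, and let $\bar v$ be its average entry. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{b\in\mathbb Z_g}\Bigl|\frac1Q\sum_{u=1}^Q v(b-w_u)-\bar v\Bigr|\le\sqrt g\,\lambda^{-39}\sqrt{\lambda^{66}kd}\le\frac d{\lambda^6}.\tag{1}$$

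Given a map $\chi$ from processors to $\{1,\dots,Q\}$, define the *final color* of a packet with destination $j$ as its provisional color plus $w_{\chi(j)}$ modulo $g$. Let $A_{ab}$ count the packets of final color $b$ from group $a$, and let $B_{zb}$ count those for group $z$. The *excess* of $\chi$ is
$$E(\chi)=\sum_{a,b}(A_{ab}-\sigma)^++\sum_{z,b}\bigl(B_{zb}-\lfloor n_z/g\rfloor\bigr)^+ .$$

Choose $\chi$ uniformly at random. Apply (1) to the provisional color counts of each source group and each destination group, leaving out the disregarded records. Each final count has variance at most its mean, so
$$\mathbb E\,E(\chi)\le\frac{3n}{\lambda^6}+2g\sqrt{gd}+3g^2\le\frac{4n}{\lambda^6}.$$
Changing one value of $\chi$ changes the excess by at most 2. Therefore
$$\Pr\bigl[E(\chi)>5n/\lambda^6\bigr]\le\exp\bigl(-n/(2\lambda^{12})\bigr).$$
There are at most $n^{3n}$ provisionally colored partial permutations. By a union bound, some fixed list of $\lambda^{14}$ maps contains, for every output of Stage I, a map of excess at most $5n/\lambda^6$.

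To find that map, run Stages I and II, keeping both sets of parcels. For each parcel and each map in the list, the server holding the parcel counts how often each of the $Q$ values occurs. These counts determine all the excesses. There are only
$$O(n/\ell)\cdot\lambda^{94}=O(n/\lambda^6)$$
of them, so the PRAM can choose the best map.

By sorting and prefix sums on the counts, rank the records of each source group and final color, starting from 1. Write these ranks into the Stage I parcels and run Stage II again. In the same way, rank the records of each destination group and final color.

A packet is regular if its source rank is at most $\sigma$ and its destination rank is at most $\lfloor n_z/g\rfloor$. Its final color and its two ranks form its itinerary. The other packets are exceptional. There are at most $5n/\lambda^6$ of them, and their records are given to the PRAM.

Suppose a source group has $x$ exceptional packets. Among its pairs $(b,t)$, at least $x+g(e-2)$ are unused by regular packets, and at most $2k$ of these have any given $b$. Put $y=\lceil4x/(\eta g)\rceil$, and retain the first $y$ unused pairs for each $b$, or all of them if there are fewer. If $y\ge2k$, all unused pairs are retained. Otherwise the number retained is at least
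$$\frac y{2k}\,g(e-2)\ge\frac{y\eta g}4\ge x .$$
So the exceptional packets can be given distinct retained pairs. Summing $y$ over the source groups shows that each $b$ receives $O(d/(\eta\lambda^6))$ of them. The same argument at each destination group provides the pairs $(b',t')$.

The PRAM can make these assignments. For each group and color, the occupied slots form an initial interval with holes only at ranks of exceptional packets, and the PRAM knows both the interval and the holes. The dependence on $\eta$ affects only an $o(k)$ term.

Finally, Stage III delivers the itineraries to the destinations. Applying Proposition 1 with sources and destinations interchanged delivers them to the sources. ∎

### 3.4 Permutation Routing: the Main Theorem

Announcing all destinations to the servers and then making two hops would take about $3k$ slots. We save $k/2$ slots by letting half of the processors announce their destinations while forwarding other packets.

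**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed $0<\varepsilon<1$ and all $d\ge g$, a $\mathrm{POPS}(d,g)$ network can route any permutation deterministically and on-line in*
$$\Bigl(\frac52+\varepsilon\Bigr)\frac dg+O_\varepsilon(\log^Cn)$$
*slots. The algorithm uses fixed tables and headers of $O(\varepsilon^{-1}\log n)$ bits, and it allows conflicts between control messages.*

*Proof.* If $k<\lambda^{1600}$, or if $n$ is bounded in terms of $\varepsilon$, use the $O((d/g)\log g)$ algorithm of [2]. Otherwise proceed in five phases.

*Phase 1.* In slot $t=0,\dots,\sigma-1$, processor $(a,b+gt)$ sends its packet and its destination on $c(b,a)$ to processor $(b,\sigma g+a+gt)$. We call these packets the *first wave*, and regard their new holders as their sources.

Server $(b,a)$ overhears the destinations on $c(b,a)$. It forwards the corresponding records, $P$ at a time, to $(a,b)$, which is a server of their new source group.

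*Phase 2.* Apply Proposition 2 to the first wave. In $\sigma+e$ slots, send each of its packets to the group $b$ in its itinerary. The packet sent on $c(b,a)$ in slot $t$ is received by processor
$$\bigl(b,\ a+g((t-1)\bmod\sigma)\bigr).$$

Every processor with number in $[\sigma g,2\sigma g)$ sends exactly once during these slots. It adds the destination of its own original packet to the header, and the server on that coupler records it. The remaining processors, fewer than $2g$ per group, announce their destinations in two more slots.

*Phase 3.* The packets that have not moved form the *second wave*. Their records are now at the servers of their source groups. Apply Proposition 2 and send them as in Phase 2, with the receivers' numbers increased by $\sigma g$.

For a second-wave packet destined to group $z$, the slot $t'$ is increased by $\lfloor n_z/g\rfloor+e$ before the itineraries are distributed. Here $n_z$ refers to the first wave. All packets for group $z$ then have distinct pairs $(b',t')$, with $t'\le k+2e$. Packets carry their itineraries in their headers.

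*Phase 4.* Each processor now holds at most one regular packet. Let $U=O(d/(\eta\lambda^6))$ be a positive multiple of $g$ that bounds the number of exceptional packets having any given $b$ or $b'$.

Give the PRAM all exceptional packets, and also the regular packets held by the first $U$ processors of each group. The regular packets are collected by a fixed schedule. For the exceptional ones, the PRAM adds to each itinerary a serial number $u<U$, distinct within a wave and a group $b$. Such a packet is sent to server $u\bmod g$ in slot $\lfloor u/g\rfloor$ of a collection round. We use separate rounds for the two waves, and for $t\le\sigma$ and $t>\sigma$, so that no processor sends twice in a round.

The PRAM sorts these packets by $(b',t')$. The at most $2U$ packets with a given $b'$ are dealt cyclically to the first $U$ processors of group $b'$. At most $g\le U$ of them have the same $t'$, because such packets have different destination groups. Hence no processor holds two packets with the same $t'$. This phase takes $o(k)$ slots.

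*Phase 5.* In slot $t'$, each packet is sent from group $b'$ to its destination, which knows the coupler to listen to. No conflict occurs, and the phase takes $k+2e$ slots.

We used a constant number of cheap operations, so the total number of slots is
$$\sigma+2(\sigma+e)+(k+2e)+O(k/P)\le\Bigl(\frac52+4\eta+O(1/P)\Bigr)k .$$
Take $\eta=\varepsilon/8$, and take $P$ to be a sufficiently large constant multiple of $1/\varepsilon$. ∎

**Remark 1.** The tables have size polynomial in $n$. They depend only on $d$, $g$ and $\varepsilon$, and one choice works for all permutations. In the five phases, conflicts occur only while chains are selected, and there are $O(n/\lambda^2)$ of them.

### 3.5 Optimality

The order of the leading term in Theorem 2 is optimal. Moreover, its coefficient cannot be lowered to the off-line value 2.

**Theorem 3.** *Let $g\to\infty$ and $d/g\to\infty$. Every deterministic on-line algorithm whose messages carry at most one indivisible packet needs at least*
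$$\Bigl(2+\frac1{24}-o(1)\Bigr)\frac dg$$
*slots on some permutation. This holds even with unbounded headers and conflict detection.*

*Proof.* Suppose the algorithm always finishes in $(2+\Delta)d/g$ slots. We may assume $\Delta\le1$. A *position* is a pair consisting of a slot and a coupler. There are $(2+\Delta)n$ positions. Order them by slot, breaking ties arbitrarily.

Put $p=\lceil g^{1/3}\rceil$, and form $p$ cyclically ordered *clusters* of $\lfloor g/p\rfloor$ groups. We allow only permutations that map each cluster onto its successor. The remaining groups form an extra cluster, whose $o(n)$ packets are fixed to stay where they are.

*The adversary.* The adversary processes the positions in order. It fixes values of $\pi$ so that the outcome at every processed position is the same for all allowed completions. Sources and destinations not yet fixed are *free*.

Each ordered pair $(A,B)$ of clusters has at most one current *target*, which is a group in the successor of $A$ with a free destination. When a new target is needed, the adversary chooses such a group that has never been a target for any pair.

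Consider a position with coupler $c(b,a)$, where $a\in A$ and $b\in B$. Given the earlier outcomes, the action of a processor depends only on its own destination. Let $S$ be the set of allowed free pairs $(i,j)$ such that $i$ would send at this position if $\pi(i)=j$. If $S$ is empty, or if two already fixed processors send, the outcome is determined. Otherwise one of the following cases applies.

1. A fixed processor sends, or $S$ contains two disjoint pairs. The adversary fixes at most two pairs and causes a conflict.
2. Case 1 does not apply, and all pairs of $S$ have the same source $i$. The adversary gives $i$ a destination in the target of $(A,B)$.
3. Neither case above applies. Then all pairs of $S$ have the same destination $j$. The adversary assigns $j$ to a free source outside group $a$, and the coupler is silent.

If Case 2 or Case 3 cannot be carried out, cluster $A$ has at most $(p+1)d$ free sources. The adversary then fixes all of them arbitrarily. This affects $O(p^2d)=o(n)$ packets overall.

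A source that is still free has never sent successfully. Since the algorithm is correct, there is a first position $\tau$ after which at least $3n/4$ sources are fixed. Up to $\tau$, let $Fn$ positions fall under Case 2, and let $Gn$ fall under Cases 1 and 3. Then
$$F+2G\ge\tfrac34-o(1).\tag{2}$$

*Counting transmissions.* Call $c(z,b)$ *special* if $z$ lies in the successor of the cluster of $b$, or if $z$ is ever the target of a pair $(A,B)$ with $b\in B$. There are $O(g^{5/3})$ special couplers, so they carry $o(n)$ messages.

For each packet $x$, choose a sequence of successful transmissions that delivers it. Let $m_x$ be its length, and let $f_x$ count its Case 2 positions up to $\tau$. Let $\mathcal Y$ be the set of packets with $f_x\ge1$ whose first hop is not at a Case 2 position, and put $Y=|\mathcal Y|/n$. For all but $o(n)$ packets,
$$f_x\le3(m_x-2)+\mathbf 1_{x\in\mathcal Y}.$$
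For $m_x\ge3$ this follows from $f_x\le m_x$. For $m_x=2$ it can fail only if the first hop falls under Case 2, and then the second hop is special. Outside the extra cluster, a shorter path consists of one special hop. When the inequality fails, it fails by at most 6.

Paths of distinct packets use distinct positions. The $Gn$ positions of Cases 1 and 3 lie on no path. Counting also the Case 2 positions that lie on no path, we obtain
$$G\le\Delta+o(1),\qquad F\le3(\Delta-G)+Y+o(1).\tag{3}$$

*Counting time.* The first hops of the packets in $\mathcal Y$ precede $\tau$ and fall under none of the three cases. Thus at least $(F+G+Y)n$ positions occur up to $\tau$.

At $\tau$, there are $n/4-o(n)$ free destinations, and only $o(g)$ groups are current targets. In all other groups that still have a free destination, the fixed destinations come from Cases 1 and 3, so there are at most $2Gn$ of them. One of these groups therefore has at least $(1-8G-o(1))d$ free destinations.

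The packets for those destinations have not yet left their sources, and the group can receive only $g$ packets per slot. Since $d/g\to\infty$, at least $(1-8G-o(1))n$ positions follow $\tau$. Hence
$$2+\Delta\ge F+Y+1-7G-o(1).\tag{4}$$

By (2) and (4), $Y\le\frac14+\Delta+9G+o(1)$. Substituting this into (3) and using (2) again gives
$$\tfrac12\le4\Delta+8G+o(1)\le12\Delta+o(1).$$
Therefore $\Delta\ge\frac1{24}-o(1)$. ∎

## 4. Conclusion

When $d/g$ exceeds a fixed power of $\log n$, a POPS network can route every permutation in $O(d/g)$ slots without advance knowledge or randomization. In this range, as $g$ grows, the best leading constant for deterministic on-line routing lies between $49/24$ and $5/2$, while the constant 2 is attainable off-line.

We have not determined the exact constant. It also remains open whether the additive term can be reduced to $O(\log n)$, whether the tables can be made explicit, and whether the same throughput is possible in this whole range without any conflicts.
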